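# UNIFORMLY CONVERGENT OVERLAPPING DOMAIN DECOMPOSITION METHODS FOR TOTAL VARIATION DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel overlapping domain decomposition method for total variation denoising is presented whose error is controlled in the maximum norm, although the solution is in general discontinuous. The analysis covers the isotropic model in function space, with arbitrary bounded measurable data on a box of dimension $2\le d\le 7$ and exactly solved subdomain problems. Fix the regularization parameter, the bound on the data, and the size and overlap of the subdomains. Then uniform accuracy $\varepsilon$ is reached after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds of communication between neighbours, each with $O(\log\varepsilon^{-1})$ local solves per subdomain. These bounds depend neither on the size of the image nor on the number of subdomains. No method restricted to communication between neighbours achieves this accuracy on all boxes with a smaller order of rounds. Every edge of contrast above $2\varepsilon$ is reproduced at its exact position. The main tool is a density estimate for the difference of two local solutions. It also shows that one additional sweep makes any $L^1$-convergent method uniformly convergent.

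**Key words.** domain decomposition, total variation minimization, maximum norm, weak scalability, communication complexity, density estimates

**AMS subject classifications.** 65N55, 68U10, 49M27, 49Q20, 65Y05

## 1. Introduction.

In the model of Rudin, Osher and Fatemi [25], an image is restored from a noisy observation $g$ as the minimizer $u^*$ of

$$J(u):=\frac12\|u-g\|_{L^2(\Omega)}^2+\alpha\int_\Omega|Du|,\tag{1.1}$$

where $\alpha>0$. The model is used because $u^*$ may have edges. For very large images one wants to split $\Omega$ into subdomains of fixed size and to solve local problems only. Such a splitting should neither displace the edges which cross an interface nor create new ones.

The first splittings of (1.1), such as [13], decrease the energy but need not approach $u^*$; see [19]. Convergent methods were later derived from the predual problem, for nonoverlapping subdomains in [16, 19] and for overlapping ones in [10]. Langer and Gaspoz [18] obtained overlapping methods for (1.1) itself. Their subdomain problems are denoising problems in which the total variation is weighted by a partition of unity. Assuming that certain auxiliary sequences are bounded, they prove convergence in $L^2(\Omega)$.

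Rates are known for the predual energy. The order $1/n$ after $n$ iterations is shown in [10] and extended in [14]. In discrete settings, [20] obtains the order $1/n^2$ by acceleration, and [24] proves linear decay down to a threshold proportional to $|\Omega|$. For the image, all these results give $L^2$-estimates with constants that grow with $\Omega$.

This leaves two questions. First, an $L^2$-estimate permits an error of order one along every edge at every iteration. A uniform estimate would require the edges to be located exactly after finitely many steps. Second, an error which is small on average over a huge image may still be large on an entire subdomain. One would like a bound that holds everywhere and does not depend on the number of subdomains. For the Laplace equation on chains of subdomains this property, weak scalability, is studied in [12].

Results on the fine structure of (1.1) do not answer these questions. Density estimates for individual level sets yield their Hausdorff convergence [8, 17], which still allows edges to be displaced. Jumps of $u^*$ are compared with those of $g$ in [9]. Pointwise representations and statistical error bounds on graphs and grids are given in [11, 26].

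In this paper we answer both questions for bounded measurable data on boxes of dimension $2\le d\le7$. As in [18], we work in function space and assume that subdomain problems are solved exactly. We prove the following.

(i) Two bounded local solutions with the same data which are close in $L^1$ are uniformly close in the interior (Theorem 2.5). Consequently, one additional sweep of local solves turns every $L^1$-convergent method into a uniformly convergent one (Theorem 3.1).

(ii) A parallel method built from the subdomain problems of [18], followed by this sweep, reaches the uniform error $\varepsilon$ in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds of communication (Theorem 3.2). Each round takes $O(\log\varepsilon^{-1})$ local solves per subdomain. The bounds are independent of $|\Omega|$ and of the number of subdomains, and no coarse space is used.

(iii) This order of rounds, including the logarithm, is optimal among methods which exchange information only between neighbours and work on boxes of every size (Theorem 4.1).

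To our knowledge, these are the first maximum norm estimates for a domain decomposition method for (1.1) which allow discontinuous solutions.

Section 2 contains the estimate for local solutions. The algorithms are stated and analyzed in Section 3, and the lower bound is proved in Section 4.

## 2. Local Solutions in the Maximum Norm.

### 2.1. Basic terminology.

Throughout, $\Omega\subset\mathbb R^d$ is a bounded open box, $2\le d\le 7$, and $g$ is measurable with $|g|\le G$ for some $G>0$. Bold letters denote vector fields, and $t_+:=\max\{t,0\}$. We write $J(u;O)$ for the energy (1.1) on an open set $O$, and $\operatorname{Per}$ for the perimeter. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

Truncation shows that $|u^*|\le G$. Moreover, see [2], there is $\mathbf p^*\in H_0(\operatorname{div},\Omega)$ with

$$|\mathbf p^*|\le\alpha,\qquad u^*=g+\operatorname{div}\mathbf p^*,\qquad \alpha|Du^*|(\Omega)=-\int_\Omega u^*\operatorname{div}\mathbf p^*\,dx.\tag{2.1}$$

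For a Lipschitz function $\theta:\Omega\to[0,1]$ and $u\in L^2(\{\theta>0\})$ we define the weighted total variation by

$$T_\theta(u):=\int_0^1|Du|(\{\theta>t\})\,dt.$$

It is convex and lower semicontinuous, and equals $\int_\Omega\theta\,|Du|$ for $u\in BV(\Omega)$.

Let $B$ be a ball. We call $u\in BV(B)$ a *local solution* in $B$ if $|u|\le G$ and $J(u;B)\le J(v;B)$ whenever $v-u$ has compact support in $B$. A set $E$ is a *$t$-minimizer* in $B$ if it minimizes $\alpha\operatorname{Per}(E)+\int_E(t-g)\,dx$ under perturbations compactly contained in $B$.

Near $\partial\Omega$ we extend all functions, including $g$, by successive even reflections. Let $x\in\Omega$ and $|u|\le G$. Suppose that $u$ minimizes $J(\cdot\,;\Omega\cap B_r(x))$ among functions which agree with it outside a smaller concentric ball. Then its extension is a local solution in $B_r(x)$. Indeed, the variation of the extension does not charge the reflecting hyperplanes. Also, the folding map onto $\overline\Omega$ is 1-Lipschitz, so the restriction of a competitor to each copy of $\Omega$ gives a competitor for $u$.

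### 2.2. Preliminaries.

Part (a) of the next lemma is the criterion for complete accretivity of Bénilan and Crandall [5]. Part (b) is a form of the duality in [18, Lemma 2.2].

**Lemma 2.1.** *Let $\theta:\Omega\to[0,1]$ be Lipschitz and $u,v\in L^2(\{\theta>0\})$.*

(a) *If $\phi:\mathbb R\to\mathbb R$ is Lipschitz with $0\le\phi'\le1$, then*
$$T_\theta(u-\phi(u-v))+T_\theta(v+\phi(u-v))\le T_\theta(u)+T_\theta(v).$$

(b) *We have*
$$\alpha T_\theta(u^*)\le\alpha T_\theta(v)+\int_{\{\theta>0\}}\big(\theta(u^*-g)+\nabla\theta\cdot\mathbf p^*\big)(v-u^*)\,dx.$$

*Proof.* (a) For smooth $u,v$ the two new gradients are $(1-\phi')\nabla u+\phi'\nabla v$ and $\phi'\nabla u+(1-\phi')\nabla v$. The sum of their lengths is at most $|\nabla u|+|\nabla v|$. Strict approximation [1] and lower semicontinuity give the inequality for the variation on each open set $\{\theta>t\}$. Now integrate in $t$.

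(b) We claim that
$$-\int v\operatorname{div}(\theta\mathbf p^*)\,dx\le\alpha T_\theta(v).$$
For smooth $v$ this is an integration by parts, and for $v\in BV(\Omega)\cap L^2(\Omega)$ it follows by strict approximation. If only $T_\theta(v)<\infty$, then on $\{\theta>t\}$ the function $v$ agrees with an element of $BV(\Omega)\cap L^2(\Omega)$. Hence the claim holds for the weight $(\theta-t)_+$, and we let $t\to0$.

For $v=u^*$, the claims for $\theta$ and $1-\theta$ add up to the equality in (2.1). So both are equalities, and subtraction yields (b). □

The following fact is standard. We recall its proof, which goes back to [6].

**Lemma 2.2.** *If $u$ is a local solution in $B$, then $E=\{u>t\}$ is a $t$-minimizer in $B$ for every $t$.*

*Proof.* By convexity, $u$ minimizes $\mathcal L(v):=\alpha\int|Dv|+\int(u-g)v\,dx$ under compactly supported perturbations. Let $u_\eta:=\min\{(u-t)_+,\eta\}$. The coarea formula gives $\mathcal L(u)=\mathcal L(u_\eta)+\mathcal L(u-u_\eta)$. Since $\mathcal L$ is subadditive and positively homogeneous, $u_\eta/\eta$ is a minimizer as well.

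Replace $u_\eta/\eta$ by a competitor inside a concentric ball and let $\eta\to0$. For almost every radius the traces of $u_\eta/\eta$ converge to those of $1_E$. By lower semicontinuity, $E$ has locally finite perimeter and $1_E$ minimizes $\mathcal L$. Finally, $(1_{E'}-1_E)(u-t)\le0$ for every set $E'$, so $u-g$ may be replaced by $t-g$. □

We call $E$ *almost minimal* in the unit ball $B_1$ if $\operatorname{Per}(E;O)\le\operatorname{Per}(E';O)+|E\triangle E'|$ whenever $O$ is open and $E\triangle E'\Subset O\Subset B_1$. By $\partial E$ we mean the support of $|D1_E|$. We use the following classical results; see [21, Chapters 21, 26 and 28].

**Theorem 2.3** (Regularity of almost minimal sets). *Let $2\le d\le7$.*

(a) *If $E$ is almost minimal, then $\partial E\cap B_1$ is a $C^1$-hypersurface. If $x\in\partial E$ and $B_{2\rho}(x)\subset B_1$, then $E$ and its complement both have measure at least $c\rho^d$ in $B_\rho(x)$.*

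(b) *Every sequence $(E_k)_k$ of almost minimal sets has a subsequence converging in $L^1_{\rm loc}(B_1)$ to an almost minimal set $E$. Along it, if $x_k\in\partial E_k$ and $x_k\to x\in B_1$, then $x\in\partial E$ and the outer normals at $x_k$ converge to the one at $x$.*

### 2.3. A density estimate for differences.

Classical density estimates prevent a single level set from being thin. We need a bound of this kind for the region between level sets of two different solutions. The difficulty is that the two levels differ only by a small $\varepsilon$, while $g$ may vary by order one across the region.

**Lemma 2.4.** *Let $r\le\alpha/(2G)$ and $-G\le t<t+\varepsilon\le G$. Let $E$ be a $(t+\varepsilon)$-minimizer and $F$ a $t$-minimizer in $B_r(x)$. If $E\setminus F$ has density one at $x$, then*
$$|(E\setminus F)\cap B_r(x)|\ge c_0\,r^d\Big(\frac{\varepsilon r}{\alpha}\Big)^{2d},$$
*where $c_0>0$ depends only on $d$.*

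*Proof.* Divide lengths by $r$ and multiply $g,t,\varepsilon$ by $r/\alpha$. Then $x=0$, $r=\alpha=1$, and $|g|,|t|,|t+\varepsilon|\le\frac12$. In particular $E$ and $F$ are almost minimal. We proceed in three steps.

*Step 1: Graph representation.* We claim that there is $\eta=\eta(d)>0$ with the following property. If $|(E\setminus F)\cap B_1|\le\eta$, then after a rotation there is $\rho\in[\eta,\frac12]$ such that, in the cylinder $Z=B'_\rho\times(-\rho,\rho)$, the sets $E$ and $F$ are subgraphs of 1-Lipschitz functions
$$\varphi_E,\varphi_F:B'_\rho\to(-\rho/2,\rho/2).$$
Here $B'_\rho$ is the ball of radius $\rho$ in $\mathbb R^{d-1}$.

Otherwise take counterexamples $E_k,F_k$ for $\eta_k\to0$. A subsequence has limits $E_\infty\subset F_\infty$. By Theorem 2.3(a), we have $|E_k\cap B_\sigma|\ge c\sigma^d$ and $|B_\sigma\setminus F_k|\ge c\sigma^d$ for small $\sigma$. Hence $0\in\partial E_\infty\cap\partial F_\infty$. By the inclusion, both sets have the same outer normal there, say $e_d$.

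Choose $\rho$ so small that, within $\overline Z$, both limit boundaries lie in $\{|x_d|<\rho/4\}$ and have normals within $1/4$ of $e_d$. By Theorem 2.3(b), the same holds for $E_k$ and $F_k$, for large $k$, with $\rho/2$ and $1/2$. By the $L^1$-convergence, these sets contain the bottom part of $Z$ and miss its top part. Thus every vertical segment crosses each boundary exactly once, and the resulting graphs have slope below 1. This is a contradiction.

*Step 2: Exchange of the graphs.* Assume from now on that $|(E\setminus F)\cap B_1|\le\eta$. Set
$$h:=(\varphi_E-\varphi_F)_+,\qquad V(\sigma):=\int_{B'_\sigma}h\,dy.$$
For $0<\sigma<\sigma+\ell\le\rho$ we show that

$$\varepsilon V(\sigma)\le\int_{\sigma<|y|<\sigma+\ell}h\Big(1+\frac{13h}{\ell^2}\Big)dy.\tag{2.2}$$

Let $\zeta=1$ on $B'_\sigma$, $\zeta=0$ outside $B'_{\sigma+\ell}$, and $\zeta(y)=\cos^2\big(\pi(|y|-\sigma)/(2\ell)\big)$ in between. Then $|\nabla\zeta|=\frac\pi\ell\sqrt{\zeta(1-\zeta)}$. Define $E'$ and $F'$ by replacing the graphs with $\varphi_E-\zeta h$ and $\varphi_F+\zeta h$. Adding the two minimality inequalities gives

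$$\varepsilon\int\zeta h\,dy+\int_{F'\setminus F}g\,dx-\int_{E\setminus E'}g\,dx\le\operatorname{Per}(E')+\operatorname{Per}(F')-\operatorname{Per}(E)-\operatorname{Per}(F).\tag{2.3}$$

Above $B'_\sigma$ the sets $F'\setminus F$ and $E\setminus E'$ coincide, so there $g$ cancels exactly. Hence the left-hand side of (2.3) is at least $\varepsilon V(\sigma)-\int_{\sigma<|y|<\sigma+\ell}h\,dy$.

For the right-hand side let $A(\xi):=\sqrt{1+|\xi|^2}$. We have $0\le D^2A\le I$ everywhere and $D^2A\ge I/4$ on the unit ball. On $\{h>0\}$ put
$$\xi_1:=\nabla\varphi_E-\zeta\nabla h,\qquad \xi_0:=\nabla\varphi_F+\zeta\nabla h.$$
These are complementary convex combinations of $\nabla\varphi_E$ and $\nabla\varphi_F$, and $|\xi_1-\xi_0|\le|\nabla h|$. Therefore
$$A(\xi_1)+A(\xi_0)\le A(\nabla\varphi_E)+A(\nabla\varphi_F)-\tfrac14\zeta(1-\zeta)|\nabla h|^2,$$
$$A(\xi_1-h\nabla\zeta)+A(\xi_0+h\nabla\zeta)\le A(\xi_1)+A(\xi_0)+h|\nabla h||\nabla\zeta|+h^2|\nabla\zeta|^2.$$
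By Young's inequality, the sum of the area integrands grows by at most $\frac54\pi^2h^2/\ell^2\le13h^2/\ell^2$. It is unchanged outside the annulus and almost everywhere on $\{h=0\}$. This proves (2.2).

*Step 3: Iteration in the manner of De Giorgi.* Let $b_j:=\frac\rho2(1+2^{-j})$ and $m_j:=\sup_{B'_{b_j}}h$. Since $h$ is 2-Lipschitz and $m_j\le\rho$, we have $m_j\le CV(b_j)^{1/d}$.

Put $k:=\lceil2\cdot4^d/\varepsilon\rceil$. Split $\{b_{j+1}<|y|<b_j\}$ into $k$ annuli of width $\ell_j=\rho2^{-j-2}/k$. On one of them the integral of $h$ is at most $V(b_j)/k$. So (2.2) gives
$$V(b_{j+1})\le4^{-d}V(b_j)\qquad\text{whenever}\quad13m_j\le\ell_j^2.$$

Suppose that $V(\rho)<c_0\varepsilon^{2d}$. If $V(b_j)\le4^{-dj}V(\rho)$, then $m_j\le Cc_0^{1/d}4^{-j}\varepsilon^2$, whereas $\ell_j^2\ge c\,\eta^24^{-j}\varepsilon^2$. Thus, for $c_0\le\eta$ small enough, induction yields $V(b_j)\le4^{-dj}V(\rho)$ for all $j$. Hence $V(\rho/2)=0$, which contradicts the density assumption. Since $V(\rho)\le|(E\setminus F)\cap B_1|$, the lemma follows. □

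**Theorem 2.5.** *Let $u,v$ be local solutions in $B_r(x)$ with the same data, where $r\le\alpha/(2G)$, and let $x$ be a Lebesgue point of both. If $u(x)-v(x)>2\varepsilon>0$, then*
$$\int_{B_r(x)}(u-v-\varepsilon)_+\,dy\ge c_0\,\varepsilon\, r^d\Big(\frac{\varepsilon r}\alpha\Big)^{2d}.$$

*Proof.* For $v(x)<t<v(x)+\varepsilon$, Lemmas 2.2 and 2.4 apply to $E_t=\{u>t+\varepsilon\}$ and $F_t=\{v>t\}$. Integrate over these $t$ and use $\int_{\mathbb R}1_{E_t\setminus F_t}\,dt=(u-v-\varepsilon)_+$. □

A first consequence is a bound on the influence of distant data.

**Corollary 2.6.** *Let $u,v$ be local solutions in $B_R(x)$ with the same data, where $R\ge2\alpha/G$, and let $x$ be a Lebesgue point of both. Then*
$$|u(x)-v(x)|\le C\,\frac\alpha R\log\frac{RG}\alpha.$$

*Proof.* Suppose that $u(x)-v(x)>2\varepsilon$ with $\varepsilon\ge\alpha/R$. Take $E=E_t$ and $F=F_t$ as in the previous proof, and put $V(\sigma):=|(E\setminus F)\cap B_\sigma(x)|$. Inside $B_\sigma(x)$ replace $E$ by $E\cap F$ and $F$ by $E\cup F$. Minimality and the submodularity of the perimeter give $\varepsilon V(\sigma)\le2\alpha V'(\sigma)$ for almost every $\sigma<R$. With $r=\alpha/(2G)$, Lemma 2.4 yields
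$$CR^d\ge V(R)\ge e^{\varepsilon R/(4\alpha)}V(r)\ge e^{\varepsilon R/(4\alpha)}c_0r^d(r/R)^{2d}.$$
Taking logarithms proves the assertion. □

Thus independent solves on tiles enlarged by $R$ have a uniform error of order $R^{-1}\log R$. The size of these problems, however, grows polynomially with the required accuracy. We now turn to subdomains of fixed size.

## 3. Overlapping Domain Decomposition Algorithms.

Let $\Omega_1,\dots,\Omega_M\subset\Omega$ be open sets of diameter at most $H$, such that each point of $\Omega$ lies in at most $N$ of them. Let $(\theta_i)_i$ be Lipschitz functions on $\Omega$ with

$$\theta_i\ge0,\qquad\sum_i\theta_i=1,\qquad\theta_i=0\ \text{ on }\Omega\setminus\Omega_i,\qquad\sum_i|\nabla\theta_i|\le\frac1\delta.\tag{3.1}$$

The number $\delta$ measures the overlap. We assume that it exceeds neither $H$ nor any side length of $\Omega$, and we set
$$\kappa:=\alpha/\delta,\qquad r:=\min\{\delta,\alpha/(2G)\}.$$
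In this section constants may depend on $d$ and $N$.

### 3.1. Finishing sweep.

Put $\chi_i:=\min\{1,(2-\operatorname{dist}(\cdot,\Omega_i)/\delta)_+\}$ and $\hat\Omega_i:=\{x\in\Omega:\chi_i(x)>0\}$. Algorithm 3.1 solves (1.1) near $\Omega_i$ and ties the solution to a given approximation in a surrounding collar. Its local problems are weighted versions of the $L^1/L^2$ model in [15]. Each has a unique solution, by weak compactness and strict convexity.

---
**Algorithm 3.1** Finishing Sweep

**Input:** $\tilde u\in L^1(\Omega)$

1. For $i=1,\dots,M$ compute
$$\hat u_i=\underset{v\in L^2(\hat\Omega_i),\ |v|\le G}{\arg\min}\ \frac12\int\chi_i(v-g)^2dx+\alpha T_{\chi_i}(v)+\alpha\int|\nabla\chi_i|\,|v-\tilde u|\,dx.$$
2. Return $\hat u=\sum_i\theta_i\hat u_i$.

---

**Theorem 3.1.** *There is $c_1=c_1(d)>0$ with the following property. If $\varepsilon>0$ and*

$$\int_{\hat\Omega_i}(|\tilde u-u^*|-\varepsilon)_+\,dx\le c_1\frac{\varepsilon^2}{\kappa}\,r^d\Big(\frac{\varepsilon r}\alpha\Big)^{2d}\qquad\text{for all }i,\tag{3.2}$$

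*then $\|\hat u-u^*\|_{L^\infty(\Omega)}\le2\varepsilon$. In particular,*
$$\|\hat u-u^*\|_{L^\infty(\Omega)}\le C(d,\alpha,\delta,G)\,\max_i\|\tilde u-u^*\|_{L^1(\hat\Omega_i)}^{1/(2d+2)}.$$

*Proof.* Fix $i$ and write $v=\hat u_i$, $\chi=\chi_i$ and $h=(v-u^*-\varepsilon)_+$. Compare $v$ with the admissible function $v-h=\min\{v,u^*+\varepsilon\}$, and apply Lemma 2.1(b) to $u^*+h$. When the two inequalities are added, the total variations drop out by Lemma 2.1(a). We are left with
$$\int\chi h\Big(v-u^*-\frac h2\Big)dx\le\alpha\int|\nabla\chi|\big(h+|v-h-\tilde u|-|v-\tilde u|\big)dx.$$

On $\{h>0\}$ we have $v-u^*-h/2\ge\varepsilon$. There, with $b:=u^*+\varepsilon-\tilde u$, the bracket on the right equals $h+|b|-|b+h|\le|b|-b$. Hence
$$\varepsilon\int\chi h\,dx\le2\kappa\int_{\hat\Omega_i}(\tilde u-u^*-\varepsilon)_+\,dx.$$

Let $x\in\Omega_i$. On $\Omega\cap B_r(x)$ we have $\chi=1$, and truncating a competitor at $\pm G$ does not increase $J$. So, after reflection, both $v$ and $u^*$ are local solutions in $B_r(x)$. This ball meets at most $3^d$ copies of $\Omega$. With $c_1:=c_0/3^{d+1}$, condition (3.2) therefore gives
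$$\int_{B_r(x)}h\,dy<c_0\,\varepsilon\, r^d(\varepsilon r/\alpha)^{2d}.$$
By Theorem 2.5, $v-u^*\le2\varepsilon$ almost everywhere in $\Omega_i$. The lower bound follows by changing all signs, and $\hat u$ is a convex combination of the $\hat u_i$.

For the last assertion, choose $\varepsilon$ such that the right-hand side of (3.2) equals the largest of the $L^1$-norms. If they all vanish, let $\varepsilon\to0$. □

Hence the iterates of [10], and those of [18] under the hypothesis made there, converge uniformly once Algorithm 3.1 is applied to them.

### 3.2. Parallel algorithm.

We work with tuples $\mathsf u=(u_i)_i$, where $u_i\in L^2(\Omega_i)$, and with the norm $\|\mathsf u\|^2=\sum_i\|u_i\|^2_{L^2(\Omega_i)}$. Let $\bar u(x)$ be the arithmetic mean of the values $u_i(x)$ over all $i$ with $x\in\Omega_i$. For parameters $s,\mu>0$ and a tuple $\mathsf a$ we define

$$\mathcal E_{\mathsf a}(\mathsf u):=s\sum_i\Big(\frac12\int\theta_i(u_i-g)^2dx+\alpha T_{\theta_i}(u_i)\Big)+\frac14\sum_i\|u_i-\bar u\|^2_{L^2(\Omega_i)}+\frac\mu2\|\mathsf u-\mathsf a\|^2.\tag{3.3}$$

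The first sum splits $J$ by the partition of unity. The second penalizes disagreement on the overlaps, and the last term is a proximal term.

Algorithm 3.2 applies $m$ accelerated forward-backward steps [3] to (3.3). Combining a penalization with acceleration follows [22]. The local problems are those of [18], with $\alpha$ replaced by $s\alpha$.

---
**Algorithm 3.2** Inner Iteration $\mathcal A(\mathsf u,\mathsf a)$

**Initialize:** $\mathsf u^{-1}=\mathsf u^0=\mathsf u$

**For** $k=0,\dots,m-1$, and for all $i$ in parallel:

1. $y_i=u_i^k+\frac{k-1}{k+2}(u_i^k-u_i^{k-1})$
2. $f_i=\frac12(y_i+\bar y)-s\theta_i(y_i-g)-\mu(y_i-a_i)$
3. $u_i^{k+1}=\arg\min_{v\in L^2(\Omega_i)}\frac12\|v-f_i\|^2_{L^2(\Omega_i)}+s\alpha T_{\theta_i}(v)$

**Return** $\mathsf u^m$

---

Only the computation of $\bar y$ needs communication, and only between intersecting subdomains. We call one such exchange a *round*.

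Algorithm 3.3 runs a chain of proximal steps. All members of the chain are updated at the same time and share their rounds, as in pipelined waveform relaxation [23].

---
**Algorithm 3.3** Pipelined Parallel Version

**Input:** $\varepsilon>0$ and an even integer $q\ge2$

**Initialize:** $\mathsf a=0$ and $K=\lceil\log_2(4G/\varepsilon)\rceil$

**For** the phases $l=1,\dots,K$:

1. Set $\beta=\min\{2^{-l}G,\frac\kappa2\}$, $\ s=\frac{\beta^2}{4qN\kappa^2}$, $\ \mu=\frac{qs}{4N}$, $\ m=\lceil8/\sqrt\mu\,\rceil$.
2. Set $\mathsf v^j=\mathsf a$ for $j=0,\dots,2q$.
3. Repeat $7q$ times: $\mathsf v^j\leftarrow\mathcal A(\mathsf v^j,\mathsf v^{j-1})$, simultaneously for $j=1,\dots,2q$.
4. Let $\mathsf a$ be $\mathsf v^{2q}$ truncated to $[-G,G]$.

**Return** the output $\hat u$ of Algorithm 3.1 for $\tilde u=\sum_i\theta_ia_i$

---

Now we can state our main result.

**Theorem 3.2.** *Let $\Omega$ be a box of dimension $2\le d\le7$, decomposed as above, and let $|g|\le G$. For $0<\varepsilon\le\min\{G,\alpha/\delta\}$ set*
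$$\Lambda:=2+\frac G\varepsilon+\frac\alpha{\delta\varepsilon}+\frac H\delta,\qquad L:=\log\Lambda.$$
*There are constants $C_0$ and $C$, depending only on $d$ and $N$, such that the following holds. If $q$ is the smallest even integer with $q\ge C_0L$, then the output of Algorithm 3.3 satisfies*
$$\|\hat u-u^*\|_{L^\infty(\Omega)}\le\varepsilon.$$
*Apart from the finishing sweep, the algorithm uses*
$$n\le C\,L\Big(\frac\alpha{\delta\varepsilon}+L\Big)$$
*rounds, each with $2q\le CL$ independent local problems per subdomain.*

Neither $|\Omega|$ nor $M$ enters these bounds. The data and the size of the subdomains enter only through the logarithm.

### 3.3. Convergence analysis.

To remove the dependence on $|\Omega|$ we use an auxiliary process. Fix an index set $I$ and put $U:=\bigcup_{i\in I}\Omega_i$. In the *frozen version* of the algorithm, all components with $i\notin I$ are kept equal to $u^*$. They enter the means but are never updated.

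In the next two lemmas all tuples are frozen in this way, and the parameters are those of one phase. Let $S\mathsf a$ be the minimizer of $\mathcal E_{\mathsf a}$ over the remaining components. As a proximal map, $S$ is nonexpansive. If $|a_i|\le G$ for all $i$, then the same is true of $S\mathsf a$, because truncation increases no term of (3.3).

We measure errors by
$$Y(\mathsf u):=\sum_i\int_{\Omega_i}|u_i-u^*|^q\,dx.$$
High powers of the difference of two solutions serve as test functions also in [4].

**Lemma 3.3.** *If $|a_i|\le G$ for all $i$, then $2Y(S\mathsf a)\le Y(\mathsf a)+N\beta^q|U|$.*

*Proof.* Let $\mathsf u=S\mathsf a$, $w_i=u_i-u^*$, $\phi(t)=t^{q-1}$ and $b_i=\nabla\theta_i\cdot\mathbf p^*$. By (2.1) and (3.1),
$$\sum_ib_i=0,\qquad\sum_i|b_i|\le\kappa.$$

Choose $\tau>0$ with $\tau\phi'\le1$ on $[-2G,2G]$. For $i\in I$, insert $u_i-\tau\phi(w_i)$ into the variational inequality satisfied by $u_i$. Insert $u^*+\tau\phi(w_i)$ into Lemma 2.1(b) and multiply by $s$. Adding the two inequalities and using Lemma 2.1(a), we obtain

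$$\int_{\Omega_i}\Big(\mu(u_i-a_i)+\frac12(w_i-\bar w)+s\theta_iw_i-sb_i\Big)\phi(w_i)\,dx\le0.\tag{3.4}$$

This also holds for $i\notin I$, since then $w_i=0$. By convexity,
$$(u_i-a_i)\phi(w_i)\ge\tfrac1q\big(w_i^q-(a_i-u^*)^q\big).$$

We estimate the sum $Q(x)$ of the other integrands at a point $x\in U$. In what follows, indices range over the $k\le N$ subdomains which contain $x$. Set
$$W=\max_i|w_i|,\qquad\omega=\max_{i,j}(w_i-w_j),\qquad\Delta=\max_{i,j}\big(\phi(w_i)-\phi(w_j)\big).$$
Since $\phi$ is increasing,
$$\sum_i(w_i-\bar w)\phi(w_i)=\frac1k\sum_{i<j}(w_i-w_j)\big(\phi(w_i)-\phi(w_j)\big)\ge\frac{\omega\Delta}N.$$
The properties of the $b_i$ give $|\sum_ib_i\phi(w_i)|\le\kappa\Delta$. Moreover,
$$W^q-w_i^q\le\tfrac q{q-1}W\big(W^{q-1}-|w_i|^{q-1}\big)\le2W\Delta,$$
so that $\sum_i\theta_iw_i^q\ge W^q-2W\Delta$. Altogether,
$$Q\ge sW^q+\Big(\frac\omega{2N}-s(\kappa+2W)\Big)\Delta.$$

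If the bracket is negative, we use $\Delta\le qW^{q-2}\omega$ and minimize over $\omega$. In either case
$$Q\ge sW^q-qNs^2W^{q-2}(\kappa^2+4W^2).$$
Now $qNs\le\frac1{16}$, $\ qNs\kappa^2=\beta^2/4$, and $W^{q-2}\beta^2\le W^q+\beta^q$. Hence $Q\ge\frac s4(W^q-\beta^q)$.

We sum (3.4) over $i$ and use $Y(\mathsf u)\le N\int_UW^q\,dx$. This yields
$$\frac\mu q\big(Y(\mathsf u)-Y(\mathsf a)\big)+\frac s{4N}\big(Y(\mathsf u)-N\beta^q|U|\big)\le0.$$
Since $\mu/q=s/(4N)$, the assertion follows. □

The next lemma shows that the pipeline computes $2q$ proximal steps with exponential accuracy.

**Lemma 3.4.** *If $|a_i|\le G$ for all $i$ at the start of a phase, then after step 3 of Algorithm 3.3*
$$\|\mathsf v^{2q}-S^{2q}\mathsf a\|\le2^{1-q}G\sqrt{N|U|}.$$

*Proof.* The gradient of the smooth part of (3.3) has Lipschitz constant at most $\frac12+s+\mu\le1$. So the accelerated method with step size one satisfies, in any Hilbert space [3, 7],
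$$\mathcal E_{\mathsf b}(\mathcal A(\mathsf u,\mathsf b))-\mathcal E_{\mathsf b}(S\mathsf b)\le\frac{2\|\mathsf u-S\mathsf b\|^2}{(m+1)^2}.$$
Since $\mathcal E_{\mathsf b}$ is $\mu$-strongly convex and $m\ge8/\sqrt\mu$, we get
$$\|\mathcal A(\mathsf u,\mathsf b)-S\mathsf b\|\le\tfrac14\|\mathsf u-S\mathsf b\|.$$

Let $e_j^k$ be the value of $\|\mathsf v^j-S^j\mathsf a\|$ after $k$ repetitions. Then $e_0^k=0$ and $e_j^0\le2G\sqrt{N|U|}$. As $S$ is nonexpansive,
$$e_j^{k+1}\le\tfrac14(e_j^k+e_{j-1}^k)+e_{j-1}^k\le\tfrac14e_j^k+2e_{j-1}^k.$$
By induction, $e_j^k\le8^j2^{-k}\cdot2G\sqrt{N|U|}$. Take $j=2q$ and $k=7q$. □

*Proof of Theorem 3.2.* We proceed in four steps.

*Step 1: Number of rounds.* In phase $l$ we have $\sqrt\mu=\beta/(4N\kappa)$, so $m\le C(2^l\kappa/G+1)$. The phase takes $7qm$ rounds. Since $2^K\le8G/\varepsilon$,
$$n\le Cq(\kappa/\varepsilon+K).$$
With $K\le CL$ this is the asserted bound. It also gives $n\le Cq\Lambda$, with $C$ independent of $C_0$.

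*Step 2: Localization.* Fix $i_0$ and let
$$I:=\{i:\operatorname{dist}(\Omega_i,\Omega_{i_0})\le(n+3)H\},$$
so that $|U|\le(2(n+5)H)^d$. In one round a subdomain only receives information from subdomains which intersect it. By induction, after $k$ rounds the true and the frozen algorithm agree on all subdomains at distance at most $(n+3-k)H$ from $\Omega_{i_0}$. Hence they produce the same $\tilde u$ on $\hat\Omega_{i_0}$, and it suffices to study the frozen one.

*Step 3: Error before the finishing sweep.* Let $\mathsf a^l$ be the tuple computed in phase $l$, and $S_l$ the proximal map of that phase. Define exact iterates by $\mathsf z^0=\mathsf a^0$ and $\mathsf z^l=S_l^{2q}\mathsf z^{l-1}$. They are bounded by $G$. Lemma 3.3 gives
$$Y(\mathsf z^l)\le2^{-2q}Y(\mathsf z^{l-1})+N(2^{-l}G)^q|U|.$$
Since $Y(\mathsf z^0)\le NG^q|U|$, induction shows that $Y(\mathsf z^l)\le2N(2^{-l}G)^q|U|$. In particular,
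$$Y(\mathsf z^K)\le2N(\varepsilon/4)^q|U|.$$

The maps $S_l$ and the truncation are nonexpansive. So Lemma 3.4 implies
$$\|\mathsf a^K-\mathsf z^K\|\le K2^{1-q}G\sqrt{N|U|}.$$
By convexity and the inequality $(|t|-\varepsilon/2)_+\le|t|^q(\varepsilon/2)^{1-q}$, we conclude that

$$\int_{\hat\Omega_{i_0}}\Big(|\tilde u-u^*|-\frac\varepsilon2\Big)_+dx\le\Big(\frac\varepsilon2\Big)^{1-q}Y(\mathsf z^K)+\sqrt{N|U|}\,\|\mathsf a^K-\mathsf z^K\|\le3NKG\,|U|\,2^{-q}.\tag{3.5}$$

*Step 4: Uniform error.* We check (3.2) with $\varepsilon/2$ in place of $\varepsilon$. By (3.5) it suffices that
$$2^q\ge C\,K\,\frac G\varepsilon\,\frac\kappa\varepsilon\Big(\frac{(n+5)H}r\Big)^d\Big(\frac\alpha{\varepsilon r}\Big)^{2d}.$$
We have $K\le C\Lambda$ and $\alpha/(\varepsilon r)\le2\Lambda$. Since $\varepsilon\le\kappa$, we also have $H/r\le2\Lambda^2$. Thus the right-hand side is at most $Cq^d\Lambda^{5d+3}$. This is at most $2^q$ for all $q\ge C_0\log\Lambda$, provided $C_0=C_0(d,N)$ is large enough. As $i_0$ was arbitrary, Theorem 3.1 completes the proof. □

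For a bounded function $u$, let $[u](x)$ be the difference between its approximate upper and lower limits at $x$. On the jump set this is the height of the jump.

**Corollary 3.5.** *Under the assumptions of Theorem 3.2,*
$$\big|[\hat u](x)-[u^*](x)\big|\le2\varepsilon\qquad\text{for every }x\in\Omega.$$
*Moreover, if $|u^*-t|>\varepsilon$ almost everywhere, then $\{\hat u>t\}=\{u^*>t\}$ up to a null set.*

*Proof.* Both claims follow from $u^*-\varepsilon\le\hat u\le u^*+\varepsilon$, since approximate limits preserve order. □

So every edge of $u^*$ higher than $2\varepsilon$ appears in $\hat u$ at exactly the same place. Any artificial edge, on an interface or elsewhere, has height at most $2\varepsilon$.

## 4. Optimality.

We say that a method on $\Omega$ has *range* $R$ if its output on any open set depends only on the data within distance $R$ of that set. A method with $n$ rounds of exchange between intersecting subdomains of diameter at most $H$ has range $O((n+1)H)$, whatever is computed locally and whatever is sent. Algorithm 3.3 has range at most $(n+4)H$.

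**Theorem 4.1.** *Let $R\ge C\alpha/G$ and $\Omega=(0,6R)^d$. For every method of range $R$ there are data with $|g|\le G$ for which its error in $L^\infty(\Omega)$ is at least*
$$c\,\frac\alpha R\log\frac{RG}\alpha.$$

*Proof.* By scaling we may assume that $\alpha=1$, $G=3$ and that $R$ is large. We construct two images which agree on $\{x_1<2R\}$ and whose solutions differ on an exponentially widening funnel.

Put $\gamma:=(\log R)/(8R)$ and $\varphi(x_1):=2\cosh(\gamma x_1)$ on $[0,4R]$. There $\varphi\le2\sqrt R$. Extend $\varphi$ to a $C^{1,1}$-function on $[0,6R]$ by letting $\varphi'$ decrease linearly to zero. For large $R$, both $\varphi'$ and $\varphi''$ are uniformly small, and $\varphi+1<6R$. Define
$$\eta:=\varphi(x_1)-x_2,\qquad\mathbf p:=(1-|\eta|)_+\frac{\nabla\eta}{|\nabla\eta|},\qquad u:=\frac\gamma3\,1_{\{\eta>0\}}.$$
The field $\mathbf p$ is Lipschitz with zero normal trace, and $|\operatorname{div}\mathbf p|\le2$. On $\{\eta=0\}$ it is the inner unit normal of $\{\eta>0\}$. Hence $(u,\mathbf p)$ satisfies the sufficient optimality conditions (2.1) for
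$$g:=u-\operatorname{div}\mathbf p.$$

Next let $b(t):=\min\{t_+,1\}$. For $x_1\le4R$ define
$$k(x_1):=\frac{\int_0^{x_1}\varphi}{\varphi(x_1)-\frac12},\qquad\Psi:=k(x_1)\int_0^\eta b,\qquad\mathbf z:=\frac\gamma3\big(-\partial_2\Psi,\ \partial_1\Psi-\eta_+,\ 0,\dots,0\big).$$
Then $\mathbf z$ is Lipschitz and $\operatorname{div}\mathbf z=u$. Its normal trace on $\partial\Omega$ vanishes, because $k(0)=0$ and $\Psi=\int_0^{x_1}\varphi$ on $\{x_2=0\}$.

From $\int_0^{x_1}\varphi\le\varphi/\gamma$, $\ 0\le\varphi'\le\gamma\varphi$ and $\varphi\ge2$ we obtain
$$0\le k\le2/\gamma,\qquad|k'|\le2,\qquad k\varphi'\le2\varphi.$$
Moreover, $\int_0^\eta b\le\eta_+\le\varphi\,b(\eta)$. Hence, for large $R$,
$$|\mathbf z|\le\frac\gamma3\Big(\frac2\gamma+5\varphi\Big)b(\eta)\le b(\eta)\le1-|\mathbf p|.$$

Let $\xi:=\min\{1,(2-x_1/(2R))_+\}$ and $\mathbf p':=\mathbf p-\xi\mathbf z$. Then $|\mathbf p'|\le1$ and $\mathbf p'\in H_0(\operatorname{div},\Omega)$. So the zero function minimizes (1.1) for
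$$g':=-\operatorname{div}\mathbf p'.$$

Both $g$ and $g'$ are bounded by 3, and $g-g'=u-\operatorname{div}(\xi\mathbf z)$ vanishes on $\{x_1<2R\}$. A method of range $R$ therefore gives the same output for both on $\{x_1<R,\ \eta>0\}$. There the two solutions differ by $\gamma/3$. For one of the two images the error is thus at least $\gamma/6$. □

*Remark 4.2.* A method of range $R$ also has every larger range. So, for small $\varepsilon/G$, Theorem 4.1 shows that uniform accuracy $\varepsilon$ on all boxes requires
$$R\ge c\,\frac\alpha\varepsilon\log\frac G\varepsilon.$$
For fixed $\alpha,G,\delta,H,N$ and $\varepsilon\to0$, the number of rounds in Theorem 3.2 therefore has the optimal order $\varepsilon^{-1}\log\varepsilon^{-1}$. The same example shows that the order in Corollary 2.6 is sharp. The lower bound uses boxes which grow as $\varepsilon\to0$, and it does not apply to methods with global communication.

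## 5. Conclusion.

For bounded data on boxes of dimension $2\le d\le7$, problem (1.1) can be solved to any uniform accuracy by exact solves on overlapping subdomains of fixed size. The effort per subdomain does not depend on the size of the image, and the number of rounds has the optimal order for communication between neighbours. The total number of solves per subdomain is $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$, which we do not claim to be optimal.

The restriction $d\le7$ comes from Theorem 2.3, and the box is needed for the reflection. All results concern the continuous model. They rely on Lemma 2.1(a) and on the coarea formula, which fail for the usual isotropic finite differences, so we make no statement about that discretization.
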